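# A Short Proof of the Convergence of the Mean Shift Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean shift (MS) algorithm looks for the modes of a kernel density estimate by repeated weighted averaging. A theorem of Aliyari Ghassabeh states that its iterates converge whenever the stationary points of the estimate are isolated. The existing proofs show that the steps shrink to zero and that the limit points are stationary, and then exclude all but one limit point. We give a one-paragraph proof that needs none of these steps. A divergent sequence would cross some hyperplane free of stationary points infinitely often, and every crossing in a given direction would raise the bounded density by a fixed amount. The proof uses only that the stationary points are countable. As a supplement, we verify this condition for the Gaussian kernel at every bandwidth, which yields Gaussian MS convergence without the Łojasiewicz inequality or Ax's theorem.

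*Keywords:* Mean Shift Algorithm, Mode Estimate Sequence, Isolated Stationary Points, Upcrossings, Gaussian Kernel, Convergence.

## 1. Introduction

Many methods for clustering, segmentation, and tracking summarize a sample by the modes of an estimated probability density function (pdf). The mean shift (MS) algorithm, proposed by Fukunaga and Hostetler [1] and developed by Cheng [2] and by Comaniciu and Meer [3], is the usual way to search for these modes. It replaces the current point by an average of the data in which nearby observations receive more weight. Observations that lead to the same limit form a cluster, so the method presupposes that the limit exists.

The estimated pdf increases along the iterates, but this alone does not make the iterates converge. Li, Hu, and Wu [4] proved convergence when the stationary points are finite in number. Aliyari Ghassabeh [5, Theorem 1] proved it when they are isolated, and showed that they are isolated for a Gaussian kernel of large bandwidth.

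In this paper we give a simpler proof of Theorem 1 of [5], in every dimension and for the same kernels. It combines the usual ascent inequality, which we prove in two lines, with one application of the extreme value theorem. Separately, we shorten the large-bandwidth argument of [5] and give a self-contained treatment of the Gaussian kernel at an arbitrary bandwidth.

Section 2 describes the algorithm, and Section 3 compares the earlier proofs with ours. Section 4.1 concerns the Gaussian kernel. Section 4.2 contains the whole proof of the convergence theorem, which depends only on Section 2. Section 5 concludes the paper, and the Appendix proves the Gaussian lemmas.

## 2. Mean shift algorithm

Let $x_1,\dots,x_n\in\mathbb R^D$ be the data and let $\mathcal C$ be their convex hull. The estimated pdf with profile $k:[0,\infty)\to[0,\infty)$ and bandwidth $h>0$ is

$$\hat f(y)=c\sum_{i=1}^n k\big(\|y-x_i\|^2/h^2\big), \tag{1}$$

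where $c>0$ is a normalizing constant. We assume that

$$k \text{ is convex and differentiable, with } -\infty<k'(s)<0 \text{ for all } s\ge 0. \tag{2}$$

These are the conditions under which Theorem 1 of [5] is proved; they enter through Eq. (7) of that paper. The Gaussian profile $k(s)=e^{-s/2}$ satisfies them. Under (2), $\hat f$ is continuous and bounded by $cn\,k(0)$. The function $g=-k'$ is positive, and it is continuous because a monotone derivative has no jumps.

Put

$$w_i(y)=g\big(\|y-x_i\|^2/h^2\big),\qquad W(y)=\sum_{i=1}^n w_i(y),\qquad T(y)=\frac{1}{W(y)}\sum_{i=1}^n w_i(y)\,x_i .$$

Then $T$ is a continuous map from $\mathbb R^D$ into $\mathcal C$. From any starting point $y_1$, the MS algorithm generates the *mode estimate sequence* $y_{j+1}=T(y_j)$. Differentiating (1) gives

$$\nabla\hat f(y)=\frac{2c}{h^2}\,W(y)\,\big(T(y)-y\big). \tag{3}$$

Hence the set $S$ of stationary points of $\hat f$ is the set of fixed points of $T$.

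## 3. Structure of the previous proofs

The proofs discussed here all begin with the ascent property of the algorithm (Lemma 3 below). The argument in [5] then bounds the weights from below to obtain $\|y_{j+1}-y_j\|\to0$, and deduces that $\nabla\hat f(y_j)\to0$. It shows that $S$ is finite and surrounds its points by well-separated balls. Finally it proves that the iterates eventually remain in the union of these balls, that they stop moving between balls, and that they converge to the center of the last one.

The shortest earlier route known to us is the general theory of monotone iterations, due to Ostrowski [6] and Meyer [7]. It is presented in [8, Chapter 12] and was applied to the Gaussian MS algorithm by Nguyen [9]. Written out, it requires three facts in addition to ascent:

(a) the steps $\|y_{j+1}-y_j\|$ tend to zero;

(b) every limit point of the sequence is stationary;

(c) the limit points of a bounded sequence satisfying (a) form a connected set.

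This route also covers countable $S$, so we do not claim that extension as new. A lemma of Moré and Sorensen [10, Lemma 4.10] can replace (c). It examines the times at which the sequence leaves a ball around an isolated limit point, and applying it still requires (b) and a local form of (a).

Our proof uses none of (a), (b), and (c), and extracts no subsequence. Its ingredients are familiar. Uniform progress away from the solution set underlies the convergence theory of Zangwill [11], and counting upcrossings is the method of Doob's martingale convergence theorem [12]. The simplification lies in the set on which progress is measured. If one places a region between two limit points, a long step may jump over it, which is why (a) is needed. We use instead the set of points *whose next step crosses a given hyperplane*. This set is compact and cannot be jumped over, whatever the lengths of the steps.

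For the Gaussian kernel, the hypothesis on $S$ is now known to be unnecessary. Yamasaki and Tanaka [13, 14] proved convergence for analytic and more general kernels by means of the Łojasiewicz inequality. Wang [15] proved that $S$ is finite, using analytic curve selection and Ax's transcendence theorem [16]. Accounts of that argument, and extensions to unequal covariances, appear in [17, 18]. We use none of these results.

## 4. Theoretical results

We first record two facts about the Gaussian kernel and then prove the convergence theorem for a general profile. The Gaussian facts serve only to verify the hypothesis of the theorem and play no part in its proof.

### 4.1. Stationary points for the Gaussian kernel

For a symmetric positive definite matrix $\Sigma$, the Gaussian estimate is

$$\hat f(y)=c\sum_{i=1}^n\exp\big(-(y-x_i)^T\Sigma^{-1}(y-x_i)/2\big), \tag{4}$$

and the MS weights are proportional to the summands. The substitution $x\mapsto\Sigma^{-1/2}x$ reduces both the estimate and the algorithm to the case $\Sigma=I$.

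**Lemma 1.** *Suppose that some $a\in\mathbb R^D$ satisfies $(x_i-a)^T\Sigma^{-1}(x_i-a)<1$ for all $i$. Then the Hessian of (4) is negative definite at every stationary point, and the stationary points are isolated.*

The hypotheses of Lemmas 9 and 10 of [5] each imply $\lambda_{\max}(\Sigma^{-1})\max_i\|x_i\|^2<1$. Both lemmas therefore follow by taking $a=0$. Our proof is the standard variance bound for this Hessian; compare [19, 20].

**Lemma 2.** *For every data set and every $\Sigma$, the estimate (4) has at most countably many stationary points.*

Lemma 2 is weaker than Wang's finiteness theorem, but it has a direct proof and is sufficient for convergence.

### 4.2. Convergence proof when the stationary points are isolated

We need the ascent inequality of Comaniciu and Meer [3].

**Lemma 3.** *If $T(y)\ne y$, then $\hat f(T(y))>\hat f(y)$.*

*Proof.* Let $z=T(y)$, so that $\sum_i w_i(y)x_i=W(y)z$. Convexity gives $k(b)-k(a)\ge g(a)(a-b)$ for $a,b\ge0$. Therefore

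$$\hat f(z)-\hat f(y)\ \ge\ \frac{c}{h^2}\sum_{i=1}^n w_i(y)\big(\|y-x_i\|^2-\|z-x_i\|^2\big)\ =\ \frac{c}{h^2}\,W(y)\,\|y-z\|^2>0. \qquad\square$$

**Theorem 1.** *Let $k$ satisfy (2). If the stationary points of $\hat f$ are isolated, or more generally if they are at most countable in number, then every mode estimate sequence converges.*

*Proof.* A set of isolated points in $\mathbb R^D$ is countable, so $S$ is countable in either case. Suppose that $\{y_j\}$ does not converge. It lies in $\mathcal C$ for $j\ge2$, so some coordinate function $\varphi$ has $\liminf\varphi(y_j)<\limsup\varphi(y_j)$. Choose $t\notin\varphi(S)$ strictly between these two numbers. Then $\varphi(y_j)$ crosses $t$ upwards infinitely often, so $y_j$ belongs to

$$E=\{\,y\in\mathcal C:\ \varphi(y)\le t\le\varphi(T(y))\,\}$$

for infinitely many $j$. The set $E$ is compact. It contains no fixed point of $T$, since such a point would lie in $S$ and satisfy $\varphi(y)=t$. By Lemma 3, the continuous function $\hat f(T(y))-\hat f(y)$ has a minimum $\varepsilon>0$ on $E$. Thus $\hat f(y_j)$ never decreases, and it increases by at least $\varepsilon$ infinitely often. This is impossible because $\hat f$ is bounded. $\square$

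Since $T$ is continuous, the limit is a fixed point of $T$, that is, a stationary point of $\hat f$ in $\mathcal C$. Theorem 1 and Lemma 2 together recover the Gaussian case of [13].

**Corollary 1.** *The MS algorithm with the Gaussian kernel converges for every data set, every covariance matrix, and every starting point.*

**Remark.** The convexity condition inherited from [5] cannot simply be omitted. Take $D=h=1$, the data $\pm1$, and $k(s)=\int_s^\infty e^{-|r-4|}\,dr$. On $\mathcal C=[-1,1]$ we have $T(y)=-\tanh 2y$, so $S=\{0\}$. The iterates from $y_1=1$ alternate in sign, and they satisfy $|y_j|\ge 1/2$ because $\tanh1>1/2$.

## 5. Conclusion

We proved the convergence theorem of [5] by showing that the MS algorithm can cross a hyperplane free of stationary points only finitely often. This replaces the separate analyses of step lengths, gradients, and limit points by a single compactness argument. For the Gaussian kernel we also verified the hypothesis directly at every bandwidth. The theorem gives no rate of convergence, and its limit is a stationary point that need not be a mode.

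## Appendix

Throughout the Appendix we take $\Sigma=I$, as permitted by Section 4.1. For a stationary point $y$, write $\ell_i=-\|y-x_i\|^2/2$ and $u_i=e^{\ell_i}$. By (3),

$$y=\frac{\sum_i u_ix_i}{\sum_i u_i}. \tag{5}$$

**Proof of Lemma 1.** Let $v$ be a unit vector. By (5), $v\cdot y$ is the weighted mean of the numbers $v\cdot x_i$, so it minimizes their weighted sum of squared deviations. Hence

$$v^T\nabla^2\hat f(y)\,v=c\sum_i u_i\big((v\cdot(x_i-y))^2-1\big)\le c\sum_i u_i\big((v\cdot(x_i-a))^2-1\big)<0 .$$

By the inverse function theorem, $y$ is an isolated zero of $\nabla\hat f$. $\square$

The proof of Lemma 2 draws on three earlier ideas. The observation that (5) places the exponents in the field generated by their exponentials comes from [15, 17]. Counting nonsingular solutions of exponential polynomial systems is standard in the theory of exponential fields [21]. The constant-term computation below is the one behind Jacobi's residue formula; see [22].

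We use the textbook fact that a derivation of a field of characteristic zero extends uniquely to any finite extension [23, Chapter VIII].

**Lemma 4.** *Let $u_1,\dots,u_m$ be algebraically independent over a field $F_0$ of characteristic zero, and let $L$ be a finite extension of $F=F_0(u_1,\dots,u_m)$. Let $\theta_p$ be the extension to $L$ of the derivation $u_p\,\partial/\partial u_p$ of $F$. Then, for all $\ell_1,\dots,\ell_m\in L$,*

$$\Delta=\det\big(\delta_{pq}-\theta_p\ell_q\big)_{p,q=1}^m\ne0 .$$

*Proof.* After enlarging $L$, we may assume that $L/F$ is Galois. By uniqueness of extensions, the $\theta_p$ commute with one another and with every automorphism of $L/F$. They therefore commute with the trace $\operatorname{Tr}:L\to F$.

Embed $F$ in the field of iterated Laurent series $F_0((u_1))\cdots((u_m))$. There $\theta_p$ multiplies each monomial by its exponent of $u_p$, so its values have constant term zero. For $a\in L$, let $\tau(a)$ be the constant term of $\operatorname{Tr}a$. Then $\tau$ is additive, and

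$$\tau(1)=[L:F]\neq0,\qquad \tau(\theta_pa)=0\quad\text{for all } a\in L \text{ and all } p.$$

Now $\Delta-1$ is a signed sum of the nonempty principal minors of $(\theta_p\ell_q)$. After relabeling its indices as $1,\dots,r$, such a minor equals

$$\sum_{\pi}\operatorname{sgn}(\pi)\prod_{q=1}^r\theta_{\pi(q)}\ell_q=\sum_{\pi}\operatorname{sgn}(\pi)\,\theta_{\pi(1)}\Big(\ell_1\prod_{q=2}^r\theta_{\pi(q)}\ell_q\Big),$$

where $\pi$ runs over the permutations of $\{1,\dots,r\}$. Indeed, when the right side is expanded by the product rule, each term containing $\theta_{\pi(1)}\theta_{\pi(q)}\ell_q$ cancels the term obtained by exchanging $\pi(1)$ and $\pi(q)$. Thus $\tau$ vanishes on each of these minors, and $\tau(\Delta)=\tau(1)\ne0$. $\square$

**Proof of Lemma 2.** Let $F_0$ be the countable subfield of $\mathbb R$ generated by the coordinates of the data, and let $y\in S$. By (5), the field $L=F_0(u_1,\dots,u_n)\subset\mathbb R$ contains the coordinates of $y$, and hence every $\ell_i$. Renumber so that $u_1,\dots,u_m$ is a maximal subfamily that is algebraically independent over $F_0$. Then $L$ is finite over $F=F_0(u_1,\dots,u_m)$.

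The coordinates of $y$ are algebraic over $F$, and only countably many real numbers are algebraic over a given countable field. It therefore suffices to show that only countably many fields $F$ arise as $y$ ranges over $S$. If $m=0$ then $F=F_0$, so assume $m\ge1$.

Write $u=(u_1,\dots,u_m)$ and $\ell=(\ell_1,\dots,\ell_m)$. For each $q\le m$, clear denominators in the minimal polynomial of $\ell_q$ over $F$. Since that polynomial has simple roots, we obtain $P_q\in F_0[U_1,\dots,U_m,Z]$ with

$$P_q(u,\ell_q)=0,\qquad b_q:=\frac{\partial P_q}{\partial Z}(u,\ell_q)\ne0 .$$

Applying the derivation $\theta_p$ of Lemma 4 to the first equation gives

$$u_p\frac{\partial P_q}{\partial U_p}(u,\ell_q)=-b_q\,\theta_p\ell_q. \tag{6}$$

Define $\Phi:\mathbb R^m\to\mathbb R^m$ by $\Phi_q(s)=P_q(e^{s_1},\dots,e^{s_m},s_q)$. Then $\Phi(\ell)=0$. The ordinary chain rule and (6) yield

$$\frac{\partial\Phi_q}{\partial s_p}(\ell)=u_p\frac{\partial P_q}{\partial U_p}(u,\ell_q)+\delta_{pq}b_q=b_q\big(\delta_{pq}-\theta_p\ell_q\big).$$

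This matrix is nonsingular by Lemma 4, so $\ell$ is an isolated zero of $\Phi$.

Since $F_0$ is countable, there are only countably many maps $\Phi$ of this form, and each has at most countably many isolated zeros. Hence there are only countably many possibilities for $\ell$, and so for $F=F_0(e^{\ell_1},\dots,e^{\ell_m})$. $\square$
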